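\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathrm{Risk}_n}
\newcommand{\Reg}{\mathrm{Reg}_n}
\allowdisplaybreaks

\title{\Large\textbf{Shape-constrained Estimation and Control without Recurrence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
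Nonparametric estimation of a value function from one sample path is usually justified by recurrence of the underlying Markov chain. We show that convexity makes recurrence unnecessary. For every chain on $\R^d$ with bounded steps and a Lipschitz convex value function, fixed point projection estimates the values along a path of length $n$ with mean squared error $n^{-2/(3\cdot2^d-1)}$, up to logarithms. The chain may escape to infinity at linear speed. This rate, and its dependence on the discount factor, are minimax optimal. Smoothness and monotonicity do not even allow consistency in this setting. The main tool is an approximation theorem: on a path of length $n$, a Lipschitz convex function is close to a maximum of about $n^{1-2^{-d}}$ affine functions. We also obtain sublinear regret for controlled chains with no stability assumption, and apply the results to tolling contracts with nonstationary prices.
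\end{abstract}

\section{Introduction}

This paper studies what one sample path of a Markov chain on $\R^d$ reveals about its expected infinite horizon discounted reward. Nonparametric answers to this question normally rest on recurrence. The path returns to each neighborhood many times, and the noise is averaged over these returns. Many systems do not behave in this way. Examples include an overloaded queue, a price with a trend, and a system run by a controller that has not yet learned to stabilize it. Such a system may spend all of its time in states that it has never seen.

\citet{MG} proposed to replace the basis functions of approximate dynamic programming by qualitative knowledge of the value function, such as convexity, monotonicity or a Lipschitz constant. They gave two estimators, a truncated method and a fixed point projection, and established consistency for positive Harris recurrent chains. In their treatment recurrence provides the convergence, and the different shapes play interchangeable roles.

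We show that convexity can provide the convergence by itself. Suppose only that the steps of the chain are bounded and that the value function is Lipschitz and convex. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. Then the minimax mean squared error along a path of length $n$ is, up to logarithmic factors,
\begin{equation}\label{rate}
\left(\frac{H^{2^{d+1}}}{n}\right)^{2/(3\cdot 2^d-1)}.
\end{equation}
Thus one path always suffices, and the length that it needs in the worst case is doubly exponential in the dimension. If convexity is replaced by monotonicity and bounds on all derivatives, the minimax error does not tend to zero, even for $d=1$.

The closest work on single paths is that of \citet{LGM}. For a fixed linear architecture, they bound the error of least squares temporal differences at the visited states without any mixing assumption. We use their observation that the Bellman operator of the observed path is a contraction. \citet{DW} obtain optimal nonparametric rates for kernel methods under mixing. \citet[Section 2.5.1]{Dai} notes that the value of a prescribed transient state cannot be estimated consistently, which is why we average the error along the path. In nonparametric regression with nonstationary covariates, \citet{KMT} and \citet{WP} allow null recurrent or integrated processes, but still rely on repeated visits to each neighborhood.

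Convex regression is well understood on a bounded domain. Consistency was proved by \citet{LG} and \citet{SS}. The minimax squared error is of order $n^{-4/(d+4)}$, and maxima of affine functions attain it up to logarithms \citep{BGS}. Least squares does not attain it when $d\ge5$ \citep{KGGS}. These rates come from the theorem of \citet{Bronshtein} that Lipschitz convex functions on a ball of radius $D$ have $\eps$-entropy of order $(D/\eps)^{d/2}$; see also \citet{GW}. A path of length $n$ may need a ball of radius $n$, so this theorem gives nothing for our problem once $d\ge2$. We prove that the restriction of a convex function to the path is much simpler than the function on the ball.

Reinforcement learning on unbounded state spaces is also related to our work. \citet{SXX} assume bounded steps, a simulator and a Lyapunov condition for the optimal policy, and construct a stable policy. \citet{FWPP} prove sublinear regret under a Gaussian process model. We have no simulator and no model for the transitions, and we allow every policy to be unstable.

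Our contributions are as follows:
\begin{enumerate}[i.)]
\item We show that about $(\Lambda/\eps)^{1-2^{-d}}$ affine functions approximate a Lipschitz convex function to accuracy $\eps$ along any path of length $\Lambda$ (Theorem \ref{geom}).
\item We prove that fixed point projection attains the rate (\ref{rate}) in every dimension, and that no estimator does better (Theorems \ref{fixed} and \ref{lower}).
\item For fixed $\gamma$, we find the minimax rate for chains confined to a ball of any radius. It passes through $d+1$ regimes between $n^{-4/(d+4)}$ and (\ref{rate}). It is attained by a method that forecasts the value of the current state from the past alone (Theorems \ref{trunc} and \ref{lower}).
\item For controlled chains with finitely many actions and a convex or concave optimal action value function, we give a policy with regret $n^{1-1/((d+4)2^d-1)}$, up to logarithms and a polynomial in $H$. No policy does better than $n^{1-1/(3\cdot2^d-1)}$ (Theorem \ref{control}). Continuous actions are also covered. For switching problems with exogenous prices we attain the smaller of the two exponents (Proposition \ref{toll}).
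\end{enumerate}
We do not close the gap between the two exponents for general control. Also, fixed point projection is a sequence of convex programs, while our other methods enumerate large finite families and are not computationally efficient.

Section 2 gives the model and Section 3 the estimators. Section 4 contains the approximation theorem, and Section 5 derives the rates from it. Section 6 treats control, and Section 7 treats tolling contracts.

\section{Formulation}

Let $X=(X_t:t\ge0)$ be a Markov chain on a Borel set $\mathcal X\subset\R^d$, started at $X_0=0$. Its transition law is unknown. The reward function $r$ is known and grows at most linearly. For $\gamma\in[1/2,1)$, the value function is
\[
V^*(x)=\E\Big[\sum_{t=0}^\infty\gamma^t r(X_t)\,\Big|\,X_0=x\Big]=r(x)+\gamma\,\E[V^*(X_1)\mid X_0=x].
\]
We write $|\cdot|$ for the Euclidean norm and $\C$ for the set of convex $1$-Lipschitz functions on $\R^d$.

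\begin{assumption}\label{main}
From every state, $|X_{t+1}-X_t|\le1$ almost surely. The function $V^*$ is the restriction to $\mathcal X$ of a member of $\C$.
\end{assumption}

Other bounds on the steps and on the Lipschitz constant reduce to these by a change of units. A concave value function is handled by changing the sign of $r$. We do not assume that the transition law is continuous in the state, or that it maps convex functions to convex functions.

\begin{example}
Let $X_{t+1}=(X_t+Z_{t+1})^+$ be the workloads of $d$ queues, where the $Z_t$ are i.i.d.\ and $|Z_t|\le1$. Let $r$ be convex, nondecreasing and $(1/H)$-Lipschitz. As a function of the initial state, $X_t$ is nonexpansive and has convex coordinates. Hence Assumption \ref{main} holds, whether or not the queues are stable.
\end{example}

An \emph{estimator} uses $X_0,\dots,X_n$ to produce numbers $\hat V_0,\dots,\hat V_{n-1}$. Its risk is
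\[
\Risk(\hat V)=\frac1n\,\E\sum_{t=0}^{n-1}\big(\hat V_t-V^*(X_t)\big)^2 .
\]
We call it a \emph{forecast} if each $\hat V_t$ uses only $X_0,\dots,X_t$.

Let $\F_t$ be the history at time $t$, and $\E_t=\E[\,\cdot\mid\F_t]$. The Bellman equation and Assumption \ref{main} have two immediate consequences. First,
\begin{equation}\label{crude}
|V^*(x)-Hr(x)|\le H\qquad(x\in\mathcal X).
\end{equation}
Second, the variables
\begin{equation}\label{noise}
\xi_t=r(X_t)+\gamma V^*(X_{t+1})-V^*(X_t)
\end{equation}
satisfy $\E_t\xi_t=0$, and given $\F_t$ they lie in an interval of length $2$.

Throughout, $C$ and $c$ are positive constants that depend only on $d$ and may change from line to line. We assume $n\ge H^4$, so that $n\ge16$, and we put
\[
\beta=1-2^{-d},\qquad M=\lceil H\log n\rceil\le n .
\]
When defining and analyzing the estimators we subtract a constant from $r$ so that $r(0)=0$.

\section{Convex Value Estimation along a Path}

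We describe two estimators. Each is a version of one of the methods of \citet{MG}.

\subsection{Truncated Method}

Fix an $n^{-3}$-net of the unit ball with at most $(3n^3)^d$ points. Consider the affine functions whose slope lies in this net and whose intercept lies in $n^{-2}\mathbb Z\cap[-n^3,n^3]$. Let $\G_N\subset\C$ be the family of maxima of $N$ such functions, with repetitions allowed. Then
\begin{equation}\label{size}
\log|\G_N|\le CN\log n .
\end{equation}
These families do not depend on the path. The truncated return
\[
Y_t=\sum_{j=0}^{M-1}\gamma^jr(X_{t+j})+\gamma^MHr(X_{t+M})
\]
is a noisy observation of $V^*(X_t)$ that becomes available at time $t+M$. For $g\in\G_N$, let $g_t$ be $g(X_t)$ clipped to the interval $[Hr(X_t)-H,\,Hr(X_t)+H]$. The forecast $\hat V_t$ is the weighted average of $g_t$ over all pairs $(N,g)$ with $N\ge1$ and $g\in\G_N$. The weights are proportional to
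\[
\frac{2^{-N}}{|\G_N|}\exp\Big(-\frac1{50H^2}\sum_{s<t,\ s\equiv t \bmod M}(g_s-Y_s)^2\Big).
\]
This is exponential weighting \citep{CBL}, run in $M$ interleaved copies to allow for the delay \citep{WO}.

\subsection{Fixed Point Projection}

Let $\mathcal K=\{(\phi(X_0),\dots,\phi(X_{n-1})):\phi\in\C\}$. A vector $v$ belongs to $\mathcal K$ exactly when there are $q_0,\dots,q_{n-1}$ with
\[
v_s\ge v_t+q_t\cdot(X_s-X_t),\qquad |q_t|\le1\qquad(0\le s,t<n).
\]
Thus $\mathcal K$ is closed and convex, and the Euclidean projection $\Pi$ onto it is a finite convex program. Define $\hat T:\R^n\to\R^n$ by
\[
(\hat Tv)_t=r(X_t)+\gamma v_{t+1}\quad(0\le t<n),\qquad\text{where } v_n=Hr(X_n).
\]
The map $\hat T$ is a $\gamma$-contraction on every path, and $\Pi$ is nonexpansive. Our estimator is the unique solution of
\begin{equation}\label{fp}
\hat V=\Pi\hat T\hat V .
\end{equation}
The iterates of $\Pi\hat T$ converge to it geometrically. In contrast to the original method, no second copy of the transitions is needed.

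\section{Convex Functions on a Path}

This section is deterministic. It contains the reason why recurrence can be dropped.

\begin{theorem}\label{geom}
Let $f\in\C$, $0<\eps\le D$ and $b\ge1$. Let $x_0,\dots,x_m\in\R^d$ satisfy $\sum_t|x_{t+1}-x_t|\le\Lambda$ and $|x_t-x_0|\le D$. Then there are at most
\[
C\log(m+2)\Big(\frac{\Lambda}{b\eps}+\prod_{i=1}^d\min\big\{b^{2^{i-1}},(D/\eps)^{1/2}\big\}\Big)
\]
affine minorants of $f$ whose maximum is at least $f-\eps$ at every $x_t$.
\end{theorem}

For $\Lambda\ge\eps$, the choice $b=(\Lambda/\eps)^{2^{-d}}$ gives $C(\Lambda/\eps)^{\beta}\log(m+2)$ minorants, whatever the value of $D$.

Replacing $f$ by $f(\eps\,\cdot)/\eps$, we may take $\eps=1$. Let $f^*$ be the convex conjugate of $f$, which is infinite outside the unit ball. The best minorant with slope $q$ is $x\mapsto q\cdot x-f^*(q)$. It is accurate enough at $x$ when $q$ belongs to
\[
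S(x)=\{q: f(x)-q\cdot x+f^*(q)\le1\}.
\]
We must find a small set of slopes that meets every $S(x_t)$. The set $S(x)$ is nonempty, compact and convex. By John's theorem there are a point $o$ and a centered, possibly degenerate, ellipsoid $E$ with $o+E\subset S(x)\subset o+dE$. Let $1\ge s_1(x)\ge\dots\ge s_d(x)\ge0$ be the semi-axes of $E$.

We choose slopes at random. Given a center $y$ and a scale $\ell\ge1$, draw $z$ uniformly from the ball of radius $3$ about the origin, and take
\begin{equation}\label{prox}
q_{y,\ell}(z)=\arg\min_q\Big\{f^*(q)-y\cdot q+\frac\ell2|q-z|^2\Big\}.
\end{equation}
This proximal map is the analogue for functions of the projection used by \citet{Dudley} to approximate convex bodies. Random sampling, combined with a comparison between a set and its polar, was used for that problem by \citet{AFM}. The new step is to use a sequence of scales, each the square of the previous one.

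\begin{lemma}\label{hit}
If $|x-y|\le\ell$, then, with the convention $1/0=\infty$,
\[
\P\big(q_{y,\ell}(z)\in S(x)\big)\ge c\prod_{i=1}^d\max\Big\{s_i(x),\ \min\Big(1,\frac1{\ell s_i(x)}\Big)\Big\}.
\]
\end{lemma}

The proof is in Appendix A. We use three properties of the $i$th factor: it is at least $s_i(x)$, it is at least $\ell^{-1/2}$, and it equals $1$ when $s_i(x)\le1/\ell$.

\begin{proof}[Proof of Theorem \ref{geom}]
Put $\ell_k=b^{2^k}$, so that $\ell_0\cdots\ell_{k-1}=\ell_k/b$. Let $\bar k$ be the number of $i\in\{1,\dots,d\}$ with $\ell_{i-1}\le\sqrt D$. The product in the theorem equals
\[
B=(\ell_{\bar k}/b)\,D^{(d-\bar k)/2}.
\]
For each $k<\bar k$, cover the points $x_t$ by at most $1+\Lambda/\ell_k$ balls of radius $\ell_k$. From the center of each ball, draw $\lceil C(\ell_k/b)\log(m+2)\rceil$ independent slopes at scale $\ell_k$. In addition, draw $\lceil CB\log(m+2)\rceil$ slopes with center $x_0$ and scale $D$. Since $\ell_k/b\le B$, the total number of slopes is at most $C\log(m+2)(\Lambda/b+B)$.

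Fix $x=x_t$. Let $k$ be the first index in $\{0,\dots,\bar k-1\}$ with $s_{k+1}(x)\le1/\ell_k$, and let $k=\bar k$ if there is none. Then $s_i(x)>1/\ell_{i-1}$ for $i\le k$, and hence
\[
s_1(x)\cdots s_k(x)\ge b/\ell_k .
\]
Suppose that $k<\bar k$, and consider a ball of radius $\ell_k$ in the cover that contains $x$. In Lemma \ref{hit} the factors with $i>k$ equal $1$. So each slope drawn for this ball lies in $S(x)$ with probability at least $cb/\ell_k$. Suppose instead that $k=\bar k$. At scale $D$ the factors with $i>k$ are at least $D^{-1/2}$, so each slope drawn at this scale lies in $S(x)$ with probability at least $c/B$.

In both cases, for $C$ large, all slopes miss $S(x)$ with probability at most $1/(m+2)$. Some outcome therefore meets all $m+1$ sets $S(x_t)$.
\end{proof}

\begin{corollary}\label{net}
Let $1/n\le\eps\le1$, $b\ge1$ and $1\le D\le\infty$. Let $x_0=0,x_1,\dots,x_m$, with $m\le2n$, have steps of length at most $1$ and norms at most $D$. If $f\in\C$ and $|f(0)|\le n^2$, then some $g\in\G_N$ satisfies $\max_t|f(x_t)-g(x_t)|\le\eps$, where
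\[
N=\Big\lceil C\log n\Big(\frac n{b\eps}+\prod_{i=1}^d\min\big\{b^{2^{i-1}},(D/\eps)^{1/2}\big\}\Big)\Big\rceil .
\]
In particular, $N(\eps)=\lceil C(n/\eps)^\beta\log n\rceil$ suffices for every $D$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{geom} with accuracy $\eps/2$. Keep only the minorants that come within $\eps/2$ of $f$ at some $x_t$. Their slopes lie in the unit ball, and their intercepts are within $4n+1$ of $f(0)$. Rounding slopes and intercepts changes their values on the path by at most $3n^{-2}\le\eps/2$.
\end{proof}

\section{Convergence of the Value Function Estimators}

The function $g$ in Corollary \ref{net} depends on the whole path, and hence on the noise. However, it comes from a family that is fixed in advance. This allows us to use the following standard inequality, whose proof is recalled in Appendix A.

\begin{lemma}\label{mart}
Let $\zeta_t$ be $\F_{t+1}$-measurable with $\E_t\zeta_t=0$, and suppose that given $\F_t$ it lies in an interval of length $2s$. Let $h^1,\dots,h^K$ be bounded sequences with $h_t^k$ being $\F_t$-measurable. Then, for every $\nu>0$,
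\[
\E\max_k\sum_{t<m}\Big(\zeta_th_t^k-\frac{\nu s^2}2(h_t^k)^2\Big)\le\frac{\log K}\nu .
\]
If $|h_t^k|\le B$, then $\E\max_k\sum_{t<m}\zeta_th_t^k\le sB\sqrt{2m\log K}$.
\end{lemma}

For $1\le D\le\infty$, let $\rho(n,D)$ be the unique $\eps\in(0,1]$ such that
\begin{equation}\label{rho}
n=\eps^{-2}\prod_{i=1}^d\min\big\{\eps^{-3\cdot2^{i-1}},(D/\eps)^{1/2}\big\}.
\end{equation}
The extreme cases are $\rho(n,1)^2=n^{-4/(d+4)}$ and $\rho(n,\infty)^2=n^{-2/(3\cdot2^d-1)}$.

\begin{theorem}\label{trunc}
Suppose that Assumption \ref{main} holds and that $|X_t|\le D$ for $t\le n$, where $1\le D\le\infty$. Then the truncated method, which does not use $D$, satisfies
\[
\Risk(\hat V)\le C(H\log n)^3\rho(n,D)^2 .
\]
\end{theorem}

\begin{proof}
Let $\eps=\rho(n,D)\ge n^{-1/2}$ and $b=\eps^{-3}$. By (\ref{rho}) and Corollary \ref{net}, there is a deterministic $N\le Cn\eps^2\log n$ such that some $g^*\in\G_N$ is within $\eps$ of $V^*$ along the path. By (\ref{crude}), clipping does not increase this error.

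Summing (\ref{noise}) and using (\ref{crude}), we have
\[
Y_t=V^*(X_t)+\zeta_t+e_t,\qquad \zeta_t=\sum_{j<M}\gamma^j\xi_{t+j},\qquad|\zeta_t|\le2H,\qquad|e_t|\le H/n .
\]
Hence $|g_t-Y_t|\le5H$ for all $g$. The function $u\mapsto\exp(-u^2/(50H^2))$ is concave on $[-5H,5H]$. By Jensen's inequality, the update with $Y_t$ therefore multiplies the total weight of its residue class by at most $\exp(-(\hat V_t-Y_t)^2/(50H^2))$. Comparing the total weight with the weight of $(N,g^*)$ in each of the $M$ classes gives
\[
\sum_{t<n}(\hat V_t-Y_t)^2\le\sum_{t<n}(g_t^*-Y_t)^2+CH^2MN\log n .
\]
Put $\Delta_t=\hat V_t-V^*(X_t)$ and $h_t^g=g_t-V^*(X_t)$. Both are at most $2H$ in absolute value. Expanding the squares, we get
\[
\sum_t\Delta_t^2\le2n\eps^2+2\sum_t\zeta_t\Delta_t+\max_{g\in\G_N}\sum_t\big(-2\zeta_th_t^g-(h_t^g)^2\big)+8H^2+CH^2MN\log n .
\]
The first sum on the right has mean zero. Within one residue class the $\zeta_t$ are martingale differences. Lemma \ref{mart}, with $s=2H$ and $\nu=1/(8H^2)$, therefore bounds the expected maximum by $8H^2M\log|\G_N|$. The result follows from (\ref{size}) and the bound on $N$.
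\end{proof}

Without a restriction on the range of the chain, fixed point projection also has the optimal dependence on the horizon.

\begin{theorem}\label{fixed}
Suppose that Assumption \ref{main} holds and $n\ge H^{2^{d+1}}$. Then the solution of (\ref{fp}) satisfies
\[
\Risk(\hat V)\le C(\log n)^2\Big(\frac{H^{2^{d+1}}}n\Big)^{2/(3\cdot2^d-1)}.
\]
\end{theorem}

\begin{proof}
Let $\Delta_t=\hat V_t-V^*(X_t)$ for $t<n$, and let $\Delta=(\Delta_0,\dots,\Delta_{n-1})$. Put $\Delta_n=Hr(X_n)-V^*(X_n)$, so that $|\Delta_n|\le H$. The vector of true values lies in $\mathcal K$. The variational inequality for the projection in (\ref{fp}) then gives
\[
0\le\langle\hat T\hat V-\hat V,\Delta\rangle=\sum_{t<n}(\xi_t+\gamma\Delta_{t+1}-\Delta_t)\Delta_t .
\]
Since $2\Delta_t\Delta_{t+1}\le\Delta_t^2+\Delta_{t+1}^2$, we obtain
\begin{equation}\label{basic}
|\Delta|^2\le H\sum_{t<n}\xi_t\Delta_t+H^3/2 .
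\end{equation}
In particular $|\Delta|\le2H\sqrt n+H^{3/2}$. Thus $\hat V_t=\phi(X_t)$ for some $\phi\in\C$ with $|\phi(0)|\le n^2$.

Let $\eps=(H^{2^{d+1}}/n)^{1/(3\cdot2^d-1)}$. Then $1/n\le\eps\le1$ and
\begin{equation}\label{balance}
H^2(n/\eps)^\beta=n\eps^2\ge H^4 .
\end{equation}
Put $\eps_j=2^{-j}\eps$ for $0\le j\le J$, where $1/n\le\eps_J<2/n$. By Corollary \ref{net} there are $g_j\in\G_{N(\eps_j)}$ within $\eps_j$ of $\phi$ along the path. By (\ref{size}) and (\ref{balance}),
\[
\log|\G_{N(\eps_j)}|\le2^{j\beta}G,\qquad\text{where } G=CH^{-2}n\eps^2(\log n)^2 .
\]
We split the sum in (\ref{basic}) according to
\[
\phi-V^*=(g_0-V^*)+\sum_{j=1}^J(g_j-g_{j-1})+(\phi-g_J).
\]
The last term contributes at most $4$.

For the first term we use Lemma \ref{mart} with $s=1$ and $\nu=1/(2H)$. Since $\sum_t(g_0-V^*)^2(X_t)\le2|\Delta|^2+2n\eps^2$, this gives
\[
\E\sum_t\xi_t(g_0-V^*)(X_t)\le\frac{\E|\Delta|^2+n\eps^2}{2H}+2HG .
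\]

Along the path, $g_j-g_{j-1}$ is unchanged by clipping to $[-3\eps_j,3\eps_j]$. We apply the second part of Lemma \ref{mart} to the clipped differences of all pairs from $\G_{N(\eps_j)}\times\G_{N(\eps_{j-1})}$. As $\beta<1$,
\[
\sum_{j=1}^J\E\sum_t\xi_t(g_j-g_{j-1})(X_t)\le\sum_{j\ge1}6\eps_j\sqrt{n2^{j\beta}G}\le C\eps\sqrt{nG}.
\]
Substituting the three bounds into (\ref{basic}) yields
\[
\tfrac12\E|\Delta|^2\le C\big(n\eps^2+H^2G+H\eps\sqrt{nG}+H^3\big)\le Cn\eps^2(\log n)^2 .\qedhere
\]
\end{proof}

We now show that these rates cannot be improved. The hard chain tours a grid whose spacings grow by repeated squaring from one coordinate to the next.

\begin{theorem}\label{lower}
Let $n\ge CH^{2^{d+1}}$ and $1\le D\le\infty$. For every estimator:
\begin{enumerate}[i.)]
\item some chain satisfying Assumption \ref{main} has $\Risk(\hat V)\ge c\,(H^{2^{d+1}}/n)^{2/(3\cdot2^d-1)}$;
\item some chain satisfying Assumption \ref{main}, with $|X_t|\le D$ for all $t$, has $\Risk(\hat V)\ge c\,\rho(n,D)^2$.
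\end{enumerate}
In both cases the state space and the reward may be revealed to the estimator.
\end{theorem}

\begin{proof}
In case i.) put $\sigma=H$ and $D=\infty$. In case ii.) put $\sigma=1$. Define $\eps$ and $b$ by
\[
n=\frac{\sigma^2}{\eps^2}\prod_{i=1}^d\min\big\{b^{2^{i-1}},(D/\eps)^{1/2}\big\},\qquad b=\frac{\sigma^2}{\eps^3}.
\]
In both cases the claim is that the risk is at least $c\eps^2$. The condition on $n$ ensures $\eps\le1/36$, so the product is at least $6$. Let $m_i$ be its $i$th factor rounded up, and put
\[
h_i=\frac{\eps m_i}{16d},\qquad\tau=\lceil\sigma^2/\eps^2\rceil,\qquad K=\lfloor n/(3\tau)\rfloor .
\]
Then $1\le K\le m_1\cdots m_d$ and $K\tau\ge n/6$. Moreover,
\begin{equation}\label{square}
m_i\le2b\,m_1\cdots m_{i-1}.
\end{equation}
Indeed, either an earlier factor is $(D/\eps)^{1/2}$, and then the corresponding $m_l$ is at least $m_i$, or else $b\,m_1\cdots m_{i-1}\ge b^{2^{i-1}}$.

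\emph{The tour.} List the grid points $(h_1j_1,\dots,h_dj_d)$, with $0\le j_i<m_i$, in back-and-forth order. The list starts at $0$, the first coordinate varies fastest, and consecutive points are neighbors. Let $z_1,\dots,z_K$ be the first $K$ points. At most $K/(m_1\cdots m_{i-1})$ of the moves between them are in direction $i$. By (\ref{square}) the total length of the moves is at most $K\eps b/8\le K\tau/8$.

Hence there is a sequence $u_0=0,u_1,\dots$ with steps at most $1/4$ that, before time $3K\tau\le n$, waits at each $z_j$ during a set $I_j$ of $\tau$ times. Afterwards it stays at $z_K$. It remains within distance $D/4$ of the origin. The state space consists of the points
\[
x_t^0=u_t,\qquad x_t^1=u_t+(1/4,0,\dots,0)\qquad(t\ge0),
\]
after an arbitrarily small perturbation of $u_1,u_2,\dots$ that makes these points distinct.

\emph{The value functions.} Let $k_i(y)=y^2$ for $|y|\le m_i$, continued along its tangents outside this interval. Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $1/3$. For $\omega\in\{0,1\}^K$ put $V_\omega=V_0+g_\omega$, where
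\[
V_0(x)=\frac{x_1}2+c_0\eps\sum_{i=1}^dk_i(x_i/h_i),\qquad g_\omega(x)=\kappa\eps\sum_{j=1}^K\omega_j\,\chi\Big(\frac{x-z_j}h\Big),
\]
and division by $h$ is coordinatewise. Choose $c_0=c_0(d)$ so that the gradient of the second term of $V_0$ has norm at most $1/8$. The bumps have disjoint supports, on which the $k_i$ are quadratic. So $V_\omega$ is convex for small $\kappa=\kappa(d)$, as one sees in the coordinates $x/h$. Also $|\nabla g_\omega|\le C\kappa/m_1\le1/8$. Thus $V_\omega\in\C$ and $V_\omega(x_t^1)-V_\omega(x_t^0)\ge1/16$.

\emph{The chains.} For $x\in\{x_t^0,x_t^1\}$ and a function $f$, write $\bar f(x)=(f(x_{t+1}^0)+f(x_{t+1}^1))/2$. Let $r=V_0-\gamma\bar V_0$, which does not depend on $\omega$. From $x$ the chain moves to $x_{t+1}^1$ with probability
\begin{equation}\label{prob}
p_\omega(x)=\frac12+\frac{g_\omega(x)-\gamma\bar g_\omega(x)}{\gamma\big(V_\omega(x_{t+1}^1)-V_\omega(x_{t+1}^0)\big)},
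\end{equation}
and otherwise to $x_{t+1}^0$. The numerator is at most $\kappa\eps$ in absolute value. In case i.) it is also at most $\kappa\eps/H+C\kappa/m_1\le C\kappa\eps/H$. In both cases, for small $\kappa$,
\[
|p_\omega-1/2|\le C\kappa\eps/\sigma\le1/4 .
\]
By (\ref{prob}), $V_\omega$ solves the Bellman equation. It is bounded on the state space, so it is the value function, and Assumption \ref{main} holds.

\emph{The risk.} We use Assouad's method \citep{Tsybakov}. Let $\P_\omega$ be the law of the data, and let $\omega^j$ be $\omega$ with its $j$th bit reversed. Transition $t$ contributes to $\mathrm{KL}(\P_\omega\|\P_{\omega^j})$ only if the support of bump $j$ contains one of the four points $x_t^0,x_t^1,x_{t+1}^0,x_{t+1}^1$. It then contributes at most $C(\kappa\eps/\sigma)^2$. Hence
\[
\sum_j\mathrm{KL}(\P_\omega\|\P_{\omega^j})\le C\kappa^2n\eps^2/\sigma^2\le C\kappa^2K .
\]
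By Pinsker's inequality, for small $\kappa$ the total variation distance $\mathrm{TV}_j$ between $\P_\omega$ and $\P_{\omega^j}$ has average at most $1/8$ over $j$.

For $t\in I_j$ we have $\P_\omega(X_t=x_t^0)\ge1/4$, and $V_\omega$ and $V_{\omega^j}$ differ by $\kappa\eps$ at $x_t^0$. So the mean squared errors of $\hat V_t$ under $\omega$ and $\omega^j$ sum to at least $\frac12(\kappa\eps)^2(\frac14-\mathrm{TV}_j)$. Summing over $j$ and $t\in I_j$, and averaging over $\omega$, gives an average risk of at least $c\eps^2K\tau/n\ge c\eps^2$.
\end{proof}

Examples \ref{ex1} and \ref{ex2} show that neither convexity nor the Lipschitz condition can be removed from Assumption \ref{main}.

\section{Extension to Control}

Now an action $A_t$ is chosen at each time. The reward $R_t=r(X_t,A_t)$ is given by a known function of at most linear growth, and the law of $X_{t+1}$ given $(X_t,A_t)$ is unknown. The optimal values satisfy
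\[
Q^*(x,a)=r(x,a)+\gamma\,\E[V^*(X_1)\mid x,a],\qquad V^*(x)=\sup_aQ^*(x,a).
\]
The history $\F_t$ now includes $A_t$. The controller follows a single trajectory without resets, and its regret is
\[
\Reg=\E\sum_{t<n}\mathrm{gap}_t,\qquad\mathrm{gap}_t=V^*(X_t)-Q^*(X_t,A_t).
\]
The discounted reward that it loses from time $t$ onward is $\E_t\sum_j\gamma^j\mathrm{gap}_{t+j}$, so small regret means nearly optimal behavior at most times.

\begin{assumption}\label{ctrl}\leavevmode
\begin{enumerate}[i.)]
\item Under every action, the steps have length at most $1$.
\item Either $Q^*(\cdot,a)$ extends to a member of $\C$ for every $a$, or $-Q^*(\cdot,a)$ does for every $a$. The controller knows which case holds.
\item For each $\eps\in(0,1)$ the controller knows a set $\A_\eps$ of at most $A\eps^{-p}$ actions such that $\max_{a\in\A_\eps}Q^*(\cdot,a)\ge V^*-\eps$.
\end{enumerate}
\end{assumption}

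With finitely many actions, iii.) holds with $p=0$. It also holds when $Q^*$ is Lipschitz in an action that ranges over a bounded subset of $\R^p$. After a change of units, the assumption covers multi-product inventory with backlogging, bounded i.i.d.\ demand, a compact convex set of orders and Lipschitz convex costs. Demand may exceed capacity.

\begin{theorem}\label{control}
Under Assumption \ref{ctrl}, the policy described below satisfies
\[
\Reg\le CA^2H^{d+2}(\log n)^{d+4}\;n^{1-1/((d+2p+4)2^d-1)} .
\]
Conversely, for $n\ge C$, every policy has $\Reg\ge c\,n^{1-1/(3\cdot2^d-1)}$ in some problem with two actions that satisfies Assumption \ref{ctrl}.
\end{theorem}

The difficulty is that the chain may always be in new territory, where the data exclude few candidates for $Q^*$. Our policy is therefore optimistic with respect to most of a weighted family of candidates, and not all of it. The candidates left out receive a bonus, in the spirit of \citet{HLL} and \citet{Zhang}. A transportation problem decides which candidates are tested at which states.

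Let $\eps=n^{-1/((d+2p+4)2^d-1)}$ and $\eta=\eps/(11M^2)$. From now on all actions and all maxima over actions are restricted to $\A_\eps$. Put
\[
Q^0(x,a)=r(x,a)+\gamma H\max_{a'}r(x,a').
\]
We have $|Q^*(x,a)-r(x,a)-\gamma V^*(x)|\le1$. This gives $|V^*-H\max_ar(\cdot,a)|\le2H$, and then $|Q^*-Q^0|\le2H$. Let $\Theta$ be the set of functions $\theta$ such that $\theta(\cdot,a)\in Q^0(0,a)+\G_{N(\eps)}$ for each $a$. In the concave case use $-\G_{N(\eps)}$ instead. For $\theta\in\Theta$, put
\[
\delta_t(\theta)=\theta(X_t,A_t)-R_t-\gamma\max_a\theta(X_{t+1},a).
\]

The policy keeps a probability vector $w$ on $\Theta$, initially uniform. It divides time into episodes. After each step the episode ends with probability $1-\gamma$, independently of everything else, and it ends in any case after $M$ steps. An episode that starts at time $s$ proceeds as follows.

\begin{description}
\item[Screening:] Permanently discard every $\theta$ with $\max_a|\theta(X_s,a)-Q^0(X_s,a)|>2H+1$, and renormalize $w$.

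\item[Assignment:] Take a fixed $\eps$-net of the ball of radius $M$, with at most $(3M/\eps)^d$ points, and translate it to have center $X_s$. Let $Z$ be its product with $\A_\eps$, and put $\mu=\eps/|Z|$. Over the surviving $\theta$, solve
\[
\max_{\lambda\ge0}\ \sum_{\theta,z}w(\theta)\lambda(\theta,z)\theta(z)\quad\text{subject to}\quad\sum_{z\in Z}\lambda(\theta,z)\le1,\quad\sum_\theta w(\theta)\lambda(\theta,z)=\mu .
\]
The choice $\lambda\equiv\mu$ is feasible. Linear programming duality gives numbers $u(z)$ and $e(\theta)\ge0$ such that
\begin{equation}\label{slack}
\theta(z)\le u(z)+e(\theta),\qquad\text{with equality if }\lambda(\theta,z)>0 .
\end{equation}
Moreover, $e(\theta)>0$ implies $\sum_z\lambda(\theta,z)=1$. Hence
\begin{equation}\label{mass}
w\{\theta:e(\theta)>0\}\le\mu|Z|=\eps .
\end{equation}

\item[Action:] Write $\bar x$ for a net point nearest to $x$. At time $t$, choose $A_t$ to maximize $u(\bar X_t,a)$. Put $\lambda_t(\theta)=\lambda(\theta,(\bar X_t,A_t))$.

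\item[Update:] At the end of the episode, multiply $w(\theta)$ by $\exp(-\eta L(\theta))$ and renormalize. Here, with the sum running over the episode,
\[
L(\theta)=\sum_t\lambda_t(\theta)\big(\delta_t(\theta)-4\eps\big)-5M\mu\,\mathbf 1\{e(\theta)>0\}.
\]
\end{description}

\begin{proof}[Proof of Theorem \ref{control}]
We complete the last episode that starts before time $n$, which can only increase the regret. There are then at most $n$ episodes and $2n$ steps. By Corollary \ref{net}, some $\theta^*\in\Theta$, depending on the path, is within $\eps$ of $Q^*$ at every visited state and every action in $\A_\eps$. It is never discarded. The same argument applies to every initial segment of the path, so the policy is well defined.

Consider one episode. Put
\[
U(x)=\max_au(\bar x,a),\qquad\delta_t(U)=U(X_t)-R_t-\gamma U(X_{t+1}),
\]
and let $\zeta_t=Q^*(X_t,A_t)-R_t-\gamma V^*(X_{t+1})$. The $\zeta_t$ satisfy Lemma \ref{mart} with $s=1$.

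\emph{Step 1: sizes.} On the ball of radius $M$ about $X_s$, each surviving $\theta$ is within $4H+1+2M\le4M$ of $Q^*$. By (\ref{slack}), $u(z)\le\theta(z)$ for a $\theta$ assigned to $z$. Also $u(z)\ge\theta'(z)$ for a $\theta'$ with $e(\theta')=0$, which exists by (\ref{mass}). Hence $|U-V^*|\le4M+2\eps\le5M$ at the states of the episode. Since $M\ge6$, we also have $|\delta_t(\theta)-4\eps|\le8M+7\le10M$. As $\sum_\theta w(\theta)\lambda_t(\theta)=\mu$, it follows that
\begin{equation}\label{sizes}
|L|\le11M^2,\qquad\langle w,|L|\rangle\le11M^2\mu,\qquad\eta\langle w,L^2\rangle\le11M^2\eps\mu .
\end{equation}

\emph{Step 2: the regret of an episode.} With $F=V^*-U$, we have
\[
\mathrm{gap}_t=\E_t\big[\delta_t(U)+F(X_t)-\gamma F(X_{t+1})\big].
\]
The episode continues with probability $\gamma$ after each of its first $M-1$ steps. So the terms in $F$ telescope in expectation to $F(X_s)$, with an error of at most $5M\gamma^M\le5M/n$. If $e(\theta^*)=0$, then (\ref{slack}) gives $F(X_s)\le3\eps$. Otherwise $F(X_s)\le5M$. Summing over the episodes, indexed by $k$, we obtain
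\begin{equation}\label{step2}
\Reg\le\E\,\Xi+3\eps n+5M,\qquad \Xi=\sum_k\Big(\sum_t\delta_t(U_k)+5M\,\mathbf 1\{e_k(\theta^*)>0\}\Big).
\end{equation}

\emph{Step 3: the average loss.} Suppose that $\lambda_t(\theta)>0$. By (\ref{slack}) and the Lipschitz property,
\[
\theta(X_t,A_t)\ge U(X_t)+e(\theta)-\eps,\qquad\max_a\theta(X_{t+1},a)\le U(X_{t+1})+e(\theta)+\eps .
\]
Therefore $\delta_t(\theta)\ge\delta_t(U)-2\eps$, whatever the next state is. Together with (\ref{mass}), this gives
\begin{equation}\label{step3}
\langle w,L\rangle\ge\mu\Big(\sum_t\big(\delta_t(U)-6\eps\big)-5M\eps\Big).
\end{equation}

\emph{Step 4: the loss of $\theta^*$.} We have $\delta_t(\theta^*)\le\zeta_t+3\eps$. Set $\lambda_t(\theta)=0$ once $\theta$ has been discarded, and after the last episode. Then
\begin{equation}\label{step4}
\sum_kL_k(\theta^*)\le\max_{\theta\in\Theta}\sum_{t<2n}\lambda_t(\theta)(\zeta_t-\eps)-5M\mu\sum_k\mathbf 1\{e_k(\theta^*)>0\}.
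\end{equation}
Each $\lambda_t(\theta)$ is $\F_t$-measurable and lies in $[0,1]$. By Lemma \ref{mart} with $\nu=\eta\le\eps$, the maximum has mean at most $\eta^{-1}\log|\Theta|$.

\emph{Step 5: exponential weights.} Screening only decreases the total unnormalized weight, and $\eta|L|\le1$. We use $\exp(-y)\le1-y+y^2$ for $|y|\le1$, and compare the total weight with the weight of $\theta^*$. On every path,
\[
\sum_k\langle w_k,L_k\rangle\le\sum_kL_k(\theta^*)+\frac{\log|\Theta|}\eta+\eta\sum_k\langle w_k,L_k^2\rangle .
\]
Insert (\ref{sizes}), (\ref{step3}) and (\ref{step4}), divide by $\mu$ and take expectations. This bounds $\E\,\Xi$, and (\ref{step2}) becomes
\[
\Reg\le CM^2\eps n+\frac{2\log|\Theta|}{\eta\mu}\le CM^2\Big(\eps n+\frac{|Z|\log|\Theta|}{\eps^2}\Big).
\]
Finally, $|Z|\log|\Theta|\le CA^2M^d\eps^{-d-2p}(n/\eps)^\beta(\log n)^2$. Our $\eps$ satisfies $\eps^{-d-2p-2}(n/\eps)^\beta=\eps n$, and the upper bound follows.

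\emph{The lower bound.} Use the construction in Theorem \ref{lower} with $\sigma=1$ and $D=\infty$, for which only $\eps\le1/36$ is needed. Thus $\eps=n^{-1/(3\cdot2^d-1)}$ from here on. Give both actions the reward $V_0-\gamma\bar V_0$, and prescribe
\[
Q^*(\cdot,a)=V_0+g^a,\qquad g^1=g_\omega,\qquad g^2=\kappa\eps/2,\qquad g^*=\max(g^1,g^2).
\]
For action $a$, replace the numerator in (\ref{prob}) by $g^a(x)-\gamma\bar g^*(x)$, and replace $V_\omega$ by $V_0+g^*$. The Bellman optimality equation then holds. The transition probabilities are within $C\kappa\eps$ of $1/2$, so the bound on the divergences holds under every policy. For $t\in I_j$, the optimal action at $x_t^0$ is determined by $\omega_j$, and the other action has gap $\kappa\eps/2$. The expected gaps at time $t$ under $\omega$ and $\omega^j$ therefore sum to at least $\frac12\kappa\eps(\frac14-\mathrm{TV}_j)$. Averaging as before gives $\Reg\ge c\eps n$.
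\end{proof}

\section{Case Study: Tolling Contracts with Nonstationary Prices}

The application in \citet{MG} is a power plant that switches between fuels. They evaluate a fixed policy under stationary prices. We show how to learn the optimal policy under prices that need not be stationary, in a version with bounded price moves and fixed switching costs.

Let $X$ be the chain of spark spreads. Its steps have length at most $1$, and it is not affected by the operator. There are $A$ operating modes. If the current mode is $I_t$ and the operator chooses $I_{t+1}=j$, the reward is $R_t=\psi(X_t,j)-c_{I_tj}$. Here $\psi$ and the costs $c_{ij}\in[0,1]$ are known. The optimal values satisfy
\[
V^*(x,i)=\max_j\,\big(W_j(x)-c_{ij}\big),\qquad W_j(x)=\psi(x,j)+\gamma\,\E[V^*(X_1,j)\mid X_0=x].
\]
We assume that every $W_j$ extends to a member of $\C$. By value iteration, this holds if $X$ is a random walk with any drift and the $\psi(\cdot,j)$ are convex and $(1/H)$-Lipschitz. Regret is defined as in Section 6, with state $(X_t,I_t)$.

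\begin{proposition}\label{toll}
Some switching policy has $\Reg\le C\sqrt{AH}\,(\log n)\;n^{1-1/(3\cdot2^d-1)}$.
\end{proposition}

\begin{proof}
Put $\bar\psi=\max_j\psi(\cdot,j)$, and call $j$ \emph{admissible} at $x$ if $\psi(x,j)\ge\bar\psi(x)-2$. Since $|V^*(x,i)-V^*(x,i')|\le1$, every optimal choice is admissible. The argument for (\ref{crude}) gives $|V^*(x,i)-H\bar\psi(x)|\le3H$.

Let $\eps=n^{-1/(3\cdot2^d-1)}$. Let $\Theta$ consist of the tuples $\theta=(\theta_j)$ with $\theta_j\in\psi(0,j)+\gamma H\bar\psi(0)+\G_{N(\eps)}$. Then $\log|\Theta|\le CAn\eps^2(\log n)^2$. Rule $\theta$ chooses the admissible $j$ that maximizes $\theta_j(x)-c_{ij}$. By Corollary \ref{net}, some rule $\theta^*$ has gap at most $2\eps$ at every visited price and in every mode.

End an episode after each step with probability $1-\gamma$, and at time $n$. At the start of each episode, draw a rule from exponential weights with parameter $\eta$, and follow it. Since prices are exogenous, every rule can be replayed on the observed prices, starting each episode from the operator's mode. Denote its modes, rewards and gaps by $I_t^\theta$, $R_t^\theta$ and $\mathrm{gap}_t^\theta$. Its loss in an episode is the sum of the terms $\bar\psi(X_t)-R_t^\theta\in[0,3]$.

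The squared episode lengths have expected sum at most $2Hn$. We argue as in Step 5 above, now with $\exp(-y)\le1-y+y^2/2$ for $y\ge0$. This gives
\[
\E\max_\theta\sum_{t<n}(R_t^\theta-R_t)\le\eta^{-1}\log|\Theta|+9\eta Hn .
\]
Put $\Gamma_t^\theta=V^*(X_t,I_t^\theta)-V^*(X_t,I_t)\in[-1,1]$, which is zero at the start of an episode. An episode continues with probability $\gamma$, so the Bellman equation gives
\[
\mathrm{gap}_t=\mathrm{gap}_t^\theta+R_t^\theta-R_t+\E_t\Gamma_{t+1}^\theta-\Gamma_t^\theta
\]
for every fixed $\theta$. Sum over $t$ and evaluate at $\theta^*$. By Lemma \ref{mart}, the last two terms contribute at most $1+\sqrt{2n\log|\Theta|}$ in expectation. With $\eta=\sqrt{\log|\Theta|/(Hn)}$ we obtain $\Reg\le2\eps n+C\sqrt{Hn\log|\Theta|}$, as required.
\end{proof}

\appendix
\section{Proof Details}

\begin{proof}[Proof of Lemma \ref{hit}]
Put $\varphi(q)=f(x)-q\cdot x+f^*(q)$. This function is nonnegative, convex and lower semicontinuous, and $S(x)=\{\varphi\le1\}$. It vanishes at a subgradient $p$ of $f$ at $x$. Write $s_i=s_i(x)$, and use coordinates along the axes of $E$. Consider vectors $u$ and $v$ with
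\[
|u_i|\le\frac{s_i}{2\sqrt d},\qquad|v_i|\le\frac1{4d^2}\min\Big(1,\frac1{\ell s_i}\Big).
\]
Let $q^0=(p+o)/2+u$. This is the midpoint of $p$ and $o+2u\in S(x)$, so $\varphi(q^0)\le1/2$. For every $q\in S(x)$ we have $|q_i-q_i^0|\le2ds_i$, and therefore
\begin{equation}\label{thin}
\ell\,v\cdot(q-q^0)\le1/2 .
\end{equation}

Put $z=q^0+v+(x-y)/\ell$, so that $|z|\le3$. We claim that $\hat q=q_{y,\ell}(z)$ lies in $S(x)$. Up to an additive constant, the objective in (\ref{prox}) is
\[
\Phi(q)=\varphi(q)+\frac\ell2|q-q^0|^2-\ell\,v\cdot(q-q^0).
\]
We have $\Phi(\hat q)\le\Phi(q^0)\le1/2$. By convexity, $\Phi\le1/2$ on the segment from $q^0$ to $\hat q$. The function $\varphi$ is finite, and hence continuous, on this segment. If $\varphi(\hat q)>1$, the segment contains a point $q\ne q^0$ with $\varphi(q)=1$. Then (\ref{thin}) gives $\Phi(q)>1/2$, a contradiction. This proves the claim.

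As $u$ and $v$ vary, $z$ fills a box inside the ball of radius $3$. Its $i$th half-side is at least $(4d^2)^{-1}\max\{s_i,\min(1,1/(\ell s_i))\}$. Dividing the volume of the box by that of the ball proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mart}]
Let $\Sigma_k$ be the sum inside the first maximum. Hoeffding's lemma gives $\E_t\exp(\nu\zeta_th_t^k)\le\exp(\nu^2s^2(h_t^k)^2/2)$, so $\E\exp(\nu\Sigma_k)\le1$. By Jensen's inequality,
\[
\exp\big(\nu\,\E\max_k\Sigma_k\big)\le\sum_k\E\exp(\nu\Sigma_k)\le K .
\]
If $|h_t^k|\le B$, the second expectation is at most $\nu s^2B^2m/2+\nu^{-1}\log K$. Minimizing over $\nu$ completes the proof.
\end{proof}

\section{Examples}

\begin{example}\label{ex1}
Smoothness and monotonicity cannot replace recurrence. Take $d=1$, $x_t^0=t/2$ and $x_t^1=t/2+1/4$. Let
\[
V_0(x)=x/2,\qquad g_\omega(x)=\kappa\sum_{j\ge0}\omega_j\chi(x-j),
\]
and define the reward and the transitions as in the proof of Theorem \ref{lower}. For small $\kappa$, every value function $V_0+g_\omega$ is increasing and $1$-Lipschitz. Its derivative of each order is bounded uniformly in $\omega$. Each bit $\omega_j$ affects a bounded number of transitions, so $\mathrm{TV}_j\le C\kappa\le1/8$. At time $2j$ the chain is at $j$ with probability at least $1/4$, and the value there is $j/2+\kappa\omega_j$. Hence every estimator has worst-case risk at least $c\kappa^2$, for every $n$. The two-action version from the proof of Theorem \ref{control} forces linear regret.
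\end{example}

\begin{example}\label{ex2}
Convexity without a Lipschitz bound is not sufficient either. In Example \ref{ex1}, take $V_0(x)=x/2+x^2$. For small $\kappa$, every $V_0+g_\omega$ is now convex. The reward grows quadratically, so the discounted sum still converges and equals $V_0+g_\omega$. The denominators in (\ref{prob}) only increase. The same lower bound $c\kappa^2$ therefore holds for every $n$.
\end{example}

\end{document}
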